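\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\nil}{\mathbf{nil}}
\newcommand{\nul}{\mathit{null}}
\newcommand{\Loc}{\mathit{Loc}}
\newcommand{\loc}{\mathit{loc}}
\newcommand{\lang}[1]{\mathcal{L}(#1)}
\newcommand{\DLL}{\mathtt{DLL}}
\newcommand{\near}{\mathsf{near}}
\newcommand{\far}{\mathsf{far}}
\renewcommand{\vec}[1]{\mathbf{#1}}

\begin{document}

\title{Deciding Local Entailments in Inductive Separation Logic without
Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Iosif, Rogalewicz and Vojnar reduce entailment between connected inductive
definitions of Separation Logic to inclusion of tree automata. Their main
theorem says that the reduction is sound, and that it is complete when both
sides are local, that is, describe tree-shaped heaps. We give a short proof of
this theorem, with different automata, which needs no canonical tiles, no
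parameter elimination and no rotations. Only the left-hand side has to be local.
The automata are built in polynomial time when the numbers of variables per rule
and of actual parameters are bounded. A polynomial-time reduction also exists
when the right-hand side has one cell per rule and bounded arity, which covers
the preprocessed systems that pass the original locality test. Contrary to the
original claim, polynomial time needs some such restriction: for arbitrary local
connected systems, entailment is 2EXPTIME-complete.
\end{abstract}

\section{Introduction}

Separation Logic (SL) \cite{reynolds} specifies linked data structures, such as
lists and trees, by inductive definitions. A verifier that uses such
specifications must decide \emph{entailments}: is every heap described by one
predicate also described by another?

This problem is undecidable in general \cite{fossacs} and decidable for a large
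class of definitions of bounded tree width \cite{irs}. Iosif, Rogalewicz and
Vojnar \cite{irv} translate entailments between \emph{connected} definitions
into inclusions between tree automata (TA). Their main theorem states that the
inclusion implies the entailment, and that the converse holds if both sides are
\emph{local}, meaning that pointers between distinct cells run along the edges
of a tree. The difficulty is that the two sides may unfold a heap starting from
different cells, for instance from the two ends of a doubly-linked list. In
\cite{irv}, this is handled by putting rules into a canonical form, developing a
theory of rotations of trees labelled by such forms, and closing an automaton
under rotation.

In this paper, we prove soundness and completeness by a direct argument, for
different automata and without any lemma of \cite{irv}. The first automaton
accepts the unfoldings of the left-hand side. The second reads such an unfolding
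and guesses, at each cell, the rule that the right-hand side applies there. It
checks only that neighbouring guesses fit together. Two facts about finite trees
replace the theory of rotations:
\begin{itemize}
\item A tree is its own only spanning tree. Hence all unfoldings of a local heap
use the same edges, which gives completeness.
\item If the edges of a tree are directed so that every in-degree is at most
one, then the result is a rooted tree. Hence guesses that fit together form an
unfolding, which gives soundness.
\end{itemize}
No canonical form is needed, because the two sides are never required to produce
the same labels. Theorem~\ref{thm:main} also has fewer hypotheses than the
original. The right-hand side need not be local, and the restrictions of
\cite{irv} on equalities and parameter passing are dropped.

The running time calls for a correction. The reduction of \cite{irv} is
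announced as polynomial for all inputs. Ours is polynomial when the numbers of
variables per rule and of actual parameters are bounded. From it we derive a
polynomial-time reduction, and EXPTIME-completeness for local left-hand sides,
whenever the right-hand side has one cell per rule and bounded arity
(Theorem~\ref{thm:exp}). This covers the preprocessed systems that pass the
locality test of \cite{irv}. For \emph{all} local systems, as defined there, the
announced bound is false: entailment is 2EXPTIME-complete
(Theorem~\ref{thm:2exp}), so no sound and complete reduction to TA inclusion
runs in polynomial time.

\medskip\noindent\emph{Related work.}
The closest work is \cite{irv}. The splitting of rules in
Lemma~\ref{lem:normal}, the observation that the spanning trees of a local heap
differ only in their root, and the encoding of TA by predicates all appear
there. Writing derivations over a finite pool of names, and letting an automaton
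guess a homomorphism into them, is the method of Chaudhuri and Vardi for Datalog
\cite{cv}. Recording allocated parameters to exclude double allocation follows
Brotherston et al.\ \cite{sat}. Guessing an orientation of a tree is folklore.
For the whole fragment of \cite{irs}, entailment is in 2EXPTIME \cite{mpz} and
is 2EXPTIME-hard \cite{eip}. Our lower bound follows the error-detection scheme
of \cite{eip}. The heaps used there point to shared cells that represent bits,
so they are not local. We keep the heaps local by comparing bits through swaps
of parameters.

\section{Definitions}

\subsection{Stores, Heaps, and States}

Let $\Loc$ be a countably infinite set of \emph{locations} containing $\nul$. A
\emph{cell} $\ell\mapsto(\ell_1,\dots,\ell_m)$, where $m\ge1$, has the
\emph{address} $\ell$ and the \emph{fields} $\ell_1,\dots,\ell_m$. A \emph{heap}
is a finite set of cells with distinct non-null addresses. A finite set $C$ of
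\emph{constants} consists of $\nil$ and the actual parameters of the entailment.
A \emph{store} is a map $s:C\to\Loc$ with $s(\nil)=\nul$, and a \emph{state} is
a store together with a heap.

The \emph{graph} of a heap is the simple undirected graph on its cells that
joins two distinct cells when the address of one is a field of the other. A heap
is \emph{local} if its graph is a tree. A heap that is local in the sense of
\cite[Def.~3]{irv} has this property.

\subsection{Inductive Definitions}

A \emph{term} is a variable or a constant. A \emph{system} $\mathcal P$ is a
finite set of \emph{rules}
\[
R(\vec x)\ \Leftarrow\ \exists\vec z\,.\
\Sigma * R_1(\vec y_1)*\dots*R_r(\vec y_r)\wedge\Pi .
\]
Here $\vec x,\vec z$ list the variables of the rule without repetition, $\Sigma$
is a non-empty separating conjunction of points-to atoms
$y\mapsto(y_1,\dots,y_m)$ over terms, the \emph{calls} $R_i(\vec y_i)$ have
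terms as arguments, and $\Pi$ is a conjunction of equalities between terms. The
\emph{size} $|\mathcal P|$ is the total length of the rules plus $|C|$. The
\emph{width} $w$ is the largest number of variables in a rule plus $|C|$.

\begin{definition}\label{def:connected}
Identify the terms of a rule that are equal by $\Pi$. A term is a \emph{root} of
the rule if every address in $\Sigma$ is reached from it by following zero or
more pointers of $\Sigma$. A system is \emph{connected} if every rule has a root
and every call $R_i(\vec y_i)$ has a position $j$ such that the $j$-th argument
occurs in $\Sigma$ and the $j$-th formal parameter is a root of every rule of
$R_i$.
\end{definition}

This includes the connected systems of \cite[Def.~4]{irv}. A root is always an
address of $\Sigma$, since $\Sigma$ is non-empty.

Given an entailment between $R(\overline\alpha)$ and $R'(\overline\alpha)$, we
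substitute the constants $\overline\alpha$ for the formal parameters in copies
of the rules of $R$ and $R'$. This defines two new predicates $P$ and $Q$, the
\emph{goals}, which have no parameters and are never called. From now on, the
question is whether $P$ entails $Q$.

\begin{example}\label{ex:dll}
Doubly-linked lists can be unfolded from either end \cite{irv}:
\[
\begin{array}{rcl}
\DLL(hd,p,tl,nx)&\Leftarrow&
  \exists x\,.\ hd\mapsto(x,p)*\DLL(x,hd,tl,nx),\\
\DLL_{rev}(hd,p,tl,nx)&\Leftarrow&
  \exists x\,.\ tl\mapsto(nx,x)*\DLL_{rev}(hd,p,x,tl).
\end{array}
\]
Both predicates also have the base rule $hd\mapsto(nx,p)\wedge hd=tl$. As goals,
take $\DLL(\mathtt{a},\mathtt{b},\mathtt{c},\mathtt{d})$ and
$\DLL_{rev}(\mathtt{a},\mathtt{b},\mathtt{c},\mathtt{d})$.
\end{example}

\subsection{Tree Automata}

A TA $A$ over a finite ranked alphabet has finitely many states, some of them
final, and transitions $\sigma(q_1,\dots,q_r)\to q$. A \emph{run} on a finite
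ordered tree assigns states to the nodes so that every node, with its letter and
its children, matches a transition. The language $\lang A$ consists of the trees
that have a run with a final state at the root.

\section{Derivations and Semantics of Inductive Definitions}

An \emph{instance} $\iota$ of a rule assigns locations to its variables and to
all constants, so that $\Pi$ holds and $\nil$ gets $\nul$. It determines a
store, some cells, a \emph{conclusion} $R(\iota(\vec x))$ and \emph{calls}
$R_i(\iota(\vec y_i))$. We refer to conclusions and calls as \emph{atoms}. The
set $\loc(\iota)$ of assigned locations has at most $w$ elements. Rules contain
no disequalities, so every map $\pi:\loc(\iota)\to\Loc$ that fixes $\nul$ yields
an instance $\pi(\iota)$ of the same rule.

\begin{definition}
A \emph{derivation} of a goal is a finite ordered tree $d$ whose nodes $u$ are
labelled by instances $d(u)$ with a common store, such that:
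\begin{enumerate}
\item the conclusion at the root is the goal;
\item the calls of each node are, in order, the conclusions of its children;
\item the cells, counted with multiplicity, have distinct non-null addresses.
\end{enumerate}
The store and the cells form the \emph{state} of $d$.
\end{definition}

The \emph{models} of a goal are the states of its derivations. This is the usual
semantics by unfolding. We write $P\models Q$ if every model of $P$ is a model
of $Q$.

\begin{definition}\label{def:local}
A goal is \emph{local} if each of its derivations has the form $\pi(d^*)$, where
$d^*$ is a derivation with a local heap and $\pi:\Loc\to\Loc$ fixes $\nul$.
\end{definition}

In \cite[Def.~7]{irv}, all models are required to be local. That implies
Definition~\ref{def:local}, with $\pi$ the identity. The weaker form also admits
the goals of Example~\ref{ex:dll}. They have cyclic models, in which
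$\mathtt d=\mathtt a$, but we obtain $d^*$ by giving fresh values to $\mathtt b$
and $\mathtt d$.

\begin{lemma}\label{lem:normal}
A connected system can be transformed in polynomial time so that every rule has
one points-to atom and at most $w$ calls, and, in every derivation, the address
of a child is a field of its parent. The width does not grow, the goals keep
their models, and local goals remain local.
\end{lemma}

\begin{proof}
For each call, choose a position as in Definition~\ref{def:connected}. After
copying each predicate once per chosen position, all calls to a predicate use
the same position. Take the corresponding formal parameter as the root of each
of its rules, and any root for the remaining rules. Work modulo $\Pi$. Delete a
rule if two of its addresses coincide, or if the chosen argument of a call is
one of its addresses, since such a rule allocates a location twice.

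In every other rule, arrange the points-to atoms in a tree that follows pointers
from the root. Attach each call to a points-to atom that has the chosen argument
as a field. Give each non-root points-to atom a fresh predicate whose parameters
are all the variables of the rule. Its only rule consists of that points-to
atom, the calls attached to it, and calls to the predicates of its children. The
original rule keeps $\Pi$, the quantifiers, and the corresponding part for the
root. Cutting and merging nodes converts between old and new derivations,
preserves their states, and commutes with maps $\pi$.

By construction, the address of a child is now a field of its parent. Children
have distinct addresses, so a node has at most $w$ of them, and rules with more
calls can be deleted.\qed
\end{proof}

We assume this form from now on and identify each node of a derivation with its
cell. Two derivations are \emph{parallel} if they have the same state and the
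same undirected edges. Their roots may differ.

\begin{lemma}\label{lem:parallel}
If $P$ is local and $P\models Q$, then every derivation of $P$ is parallel to a
derivation of $Q$.
\end{lemma}

\begin{proof}
Write the derivation as $d=\pi(d^*)$, where $d^*$ has a local heap $h$. Since
$P\models Q$, some derivation $e^*$ of $Q$ has the same state as $d^*$. By
Lemma~\ref{lem:normal}, both $d^*$ and $e^*$ are spanning trees of the graph of
$h$. This graph is a tree, so they are parallel. As $d$ is a derivation, $\pi$
keeps the addresses of $h$ distinct and non-null. Hence $\pi(e^*)$ is a
derivation, and it is parallel to $d$.\qed
\end{proof}

\section{From Inductive Definitions to Tree Automata}

It remains to express the conclusion of Lemma~\ref{lem:parallel} as an inclusion
of TA. Locality plays no part in this.

\subsection{Codes}

The \emph{ports} of an instance are its calls, numbered $1,\dots,r$, and its
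conclusion, numbered $0$, unless the conclusion is a goal. In a derivation, the
ports of a node correspond bijectively to the edges at that node. The
\emph{interface} of a port consists of the arguments of its atom and the values
of the constants. The two ports of an edge have the same interface, which we
call the interface of the edge. A derivation is \emph{tight} if every location
that occurs on both sides of an edge belongs to the interface of that edge.

Fix a set $N$ of $w$ locations, called \emph{names}, with $\nul\in N$. A
\emph{naming} of a derivation $d$ is a family of injections
$f_u:\loc(d(u))\to N$ that fix $\nul$, such that $f_u$ and $f_v$ agree on the
interface of each edge $uv$. The tree with labels $f_u(d(u))$ is a \emph{code}
of $d$. Every derivation has a naming: going down from the root, inherit the
names of the interface and extend them injectively.

The \emph{letters} of both automata are the instances over $N$ of the rules
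reachable from $P$. The rank of a letter is its number of calls. Each automaton
has a single final state $q_f$.

\subsection{The Automaton for the Left-Hand Side}

Apart from $q_f$, the states of $A_1$ are triples $(s,B,D)$ of a store and an
atom over $N$ and a set $D\subseteq N$. The set $D$ records names allocated in
the subtree. A letter $\lambda$ with store $s$, address $a$, conclusion $B_0$
and calls $B_1,\dots,B_r$ has the transitions
\[
\lambda\bigl((s,B_1,D_1),\dots,(s,B_r,D_r)\bigr)\to(s,B_0,D_0)
\]
in which $a\neq\nul$, the sets $\{a\},D_1,\dots,D_r$ are pairwise disjoint, and
$D_0$ contains every name of their union that lies in the interface of port $0$.
If $B_0=P$, the target is $q_f$ and the condition on $D_0$ is omitted.

\begin{lemma}\label{lem:left}
(a) Every code of a derivation of $P$ is in $\lang{A_1}$.
(b) Every tree in $\lang{A_1}$ is a code of a tight derivation of $P$.
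\end{lemma}

\begin{proof}
(a) At a non-root node $v$, let $D$ consist of the names of those locations in
the interface above $v$ that are allocated in the subtree of $v$. The
disjointness condition holds because addresses are distinct and each $f_u$ is
injective.

(b) Keep the letter at the root and replace names by locations from the top
down. At a non-root node, the names in the interface of port $0$ get the
locations they have at the parent. The other names get distinct locations never
used before. We obtain a tree of instances with a common store, matching calls
and conclusions, and non-null addresses. It is tight, because each location is
introduced at one node and spreads only through interfaces.

It remains to see that the addresses are distinct. Fix an accepting run. If a
location in the interface above $v$ is allocated in the subtree of $v$, then its
name is in the set $D$ at $v$. Indeed, either it is the address of $v$, or it is
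allocated in the subtree of a child $v'$; in that case it lies in the interface
of $vv'$ by tightness, and induction applies. If two nodes had the same address,
then by tightness and this observation its name would lie in two of the sets
$\{a\},D_1,\dots,D_r$ at their lowest common ancestor. The transitions exclude
this.\qed
\end{proof}

\subsection{The Automaton for the Right-Hand Side}

A \emph{guess} for a letter $\lambda$ consists of:
\begin{itemize}
\item an instance $\rho$ over $N$ of a rule reachable from $Q$;
\item a bijection between the ports of $\rho$ and the ports of $\lambda$;
\item a map $g$ that sends each name in $\loc(\rho)$ either to a name in
$\loc(\lambda)$ or to a port of $\lambda$, and that takes the cell and the store
of $\rho$ to those of $\lambda$.
\end{itemize}
The right-hand side may pass on a location that $\lambda$ does not mention. In
that case, $g$ gives the port beyond which this location is to be found.

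A guess sends a \emph{message} $\mu_i=(B,o,\tau)$ through each port $i$ of
$\lambda$. Here $B$ is the atom at the corresponding port of $\rho$, and
$o\in\{\mathsf{call},\mathsf{conclusion}\}$ is its role in $\rho$. The map
$\tau$ tags each argument $n$ of $B$:
\[
\tau(n)=\begin{cases}
g(n)&\text{if $g(n)$ is in the interface of port $i$ of $\lambda$},\\
\far&\text{if $g(n)$ is the port $i$},\\
\near&\text{otherwise}.
\end{cases}
\]
The \emph{dual} $\overline\mu$ of a message exchanges $\mathsf{call}$ with
$\mathsf{conclusion}$ and $\near$ with $\far$. The states of $A_2$ are the
messages, their duals, and $q_f$. Each guess for $\lambda$ contributes the
transition
\[
\lambda(\overline{\mu_1},\dots,\overline{\mu_r})\to\mu_0,
\]
with $q_f$ in place of $\mu_0$ if the conclusion of $\lambda$ is $P$. Thus $A_2$
accepts a code exactly when one can choose a guess at each node so that the two
messages on every edge are dual.

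\begin{example}[cont.\ of Ex.~\ref{ex:dll}]
A code for $\DLL$ is a path whose root is the first cell of the list. The
automaton $A_2$ accepts it by guessing the rule for $Q$ at the last cell and the
role $\mathsf{call}$ at the lower end of every edge.
\end{example}

\begin{lemma}\label{lem:right}
Let $t$ be a code of a derivation $d$ of $P$.
(a) If $t\in\lang{A_2}$, then $d$ is parallel to a derivation of $Q$.
(b) If $d$ is tight, the converse holds as well.
\end{lemma}

\begin{proof}
Let $(f_u)$ be the naming that gives $t$.

(a) Choose guesses, with instances $\rho_u$ and maps $g_u$, whose messages are
dual on every edge. For $n\in\loc(\rho_u)$, find the location of $n$ by
following ports:
\[
\pi_u(n)=\begin{cases}
f_u^{-1}(g_u(n))&\text{if $g_u(n)$ is a name},\\
\pi_v(n)&\text{if the message from $u$ to a neighbour $v$ tags $n$ with $\far$},\\
\nul&\text{otherwise}.
\end{cases}
\]
In the second case, $v$ is determined by $g_u(n)$, and the message from $v$ to
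$u$ tags $n$ with $\near$. So the recursion never turns back along an edge, and
it terminates because the tree is finite.

The maps $\pi_u$ and $\pi_v$ agree on every argument $n$ of the atom sent along
an edge $uv$. If the tag of $n$ is a name, this holds because $f_u$ and $f_v$
agree on the interface. Otherwise one end tags $n$ with $\far$, and it holds by
definition. Therefore the instances $\pi_u(\rho_u)$ carry the same atom at the
two ends of each edge, once as a call and once as a conclusion. By the condition
on $g_u$, the instance $\pi_u(\rho_u)$ has the cell and the store of $d(u)$.

Direct each edge from the call to the conclusion. A node $u$ has in-degree $0$
if the conclusion of $\rho_u$ is $Q$, and in-degree $1$ otherwise. A tree has
one more node than it has edges, so exactly one node has in-degree $0$.
Following edges backwards from any node leads to it. Rooted at this node, the
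instances $\pi_u(\rho_u)$ form a derivation of $Q$ parallel to $d$.

(b) Let $e$ be a derivation of $Q$ parallel to $d$. We may assume that all
locations of $e$ occur in $d$, since sending the others to $\nul$ changes
neither the cells nor the store. Take a naming $(f'_u)$ of $e$, put
$\rho_u=f'_u(e(u))$, and pair the ports that lead to the same neighbour. For
$\ell\in\loc(e(u))$, let $g_u(f'_u(\ell))$ be $f_u(\ell)$ if
$\ell\in\loc(d(u))$. Otherwise let it be the port of $u$ beyond which $\ell$
occurs in $d$, which is unique by tightness. This is a guess, because $d(u)$ and
$e(u)$ have the same cell and store.

The two messages on an edge $uv$ have the same atom and opposite roles. Let
$\ell$ be an argument of this atom in $e$. If $\ell$ is in the interface of $uv$
in $d$, both tags are $f_u(\ell)=f_v(\ell)$. If not, then by tightness $\ell$
occurs in $d$ on exactly one side of $uv$. The end on that side says $\near$ and
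the other says $\far$. So the messages are dual.\qed
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $\mathcal P$ be a connected system of width $w$ with goals $P$ and $Q$. The
automata $A_1$ and $A_2$ satisfy:
\begin{itemize}
\item \textup{[Soundness]} If $\lang{A_1}\subseteq\lang{A_2}$, then
$P\models Q$.
\item \textup{[Completeness]} If $P\models Q$ and $P$ is local, then
$\lang{A_1}\subseteq\lang{A_2}$.
\end{itemize}
They can be built in time $|\mathcal P|^{O(1)}\,2^{O(w^2)}$, which is polynomial
for bounded width.
\end{theorem}

\begin{proof}
[Soundness] Take a derivation $d$ of $P$ and a code $t$ of it. By
Lemma~\ref{lem:left}(a), $t\in\lang{A_1}\subseteq\lang{A_2}$. By
Lemma~\ref{lem:right}(a), the state of $d$ is a model of $Q$.

[Completeness] By Lemma~\ref{lem:left}(b), a tree $t\in\lang{A_1}$ is a code of
a tight derivation of $P$. This derivation is parallel to a derivation of $Q$ by
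Lemma~\ref{lem:parallel}, so $t\in\lang{A_2}$ by Lemma~\ref{lem:right}(b).

For the time bound, enumerate the transitions. A rule has at most $w^w$
instances over $N$, and each has at most $w+1$ ports. A letter admits at most
$2^{w(w+1)}$ choices of the sets $D_i$. A pair $\lambda,\rho$ admits at most
$(w+1)!\,(2w+1)^w$ guesses.\qed
\end{proof}

The proof shows that the inclusion holds exactly when every derivation of $P$ is
parallel to a derivation of $Q$. So the test also establishes every non-local
entailment whose two sides unfold along the same undirected trees.

\section{Complexity}

We now consider unbounded width. We use three standard results. Inclusion of TA
is EXPTIME-complete under polynomial-time many-one reductions \cite{seidl,tata}.
Alternating exponential space equals 2EXPTIME \cite{cks}. Finally, EXPTIME
differs from 2EXPTIME \cite{hs}. Locality is always a promise about the input.

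The \emph{right arity} of a system is the largest number of parameters of a
predicate reachable from $Q$, after the transformation of
Lemma~\ref{lem:normal}. Constants do not count. If the rules reachable from $Q$
already have one points-to atom each, that transformation does not increase
their arities.

\begin{theorem}\label{thm:exp}
Fix $k\ge1$. For connected systems of right arity at most $k$ and of any width,
there is a polynomial-time reduction from entailment to TA inclusion that is
sound, and is complete when $P$ is local. For such systems with $P$ local,
entailment is EXPTIME-complete.
\end{theorem}

\begin{proof}
With $p$ predicates, $A_2$ has at most $K=1+2p\,(w(w+2))^k$ states, which is a
polynomial number. Compute by saturation all pairs $(q,S)$ such that, on some
tree, $A_1$ can reach $q$ and $S$ is the set of states that $A_2$ can reach. The
inclusion fails exactly when a pair $(q_f,S)$ with $q_f\notin S$ appears. There
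are at most $2^K$ pairs for each $q$, and a round of saturation tries each
transition of $A_1$ with at most $2^{Kw}$ tuples of sets. So
$\lang{A_1}\subseteq\lang{A_2}$ is decided in time exponential in a polynomial
of $|\mathcal P|$. As a property of $\mathcal P$ in EXPTIME, it reduces in
polynomial time to TA inclusion. Theorem~\ref{thm:main} gives soundness,
completeness and the upper bound.

For hardness, take two TA over an alphabet $\sigma_1,\sigma_2,\dots$ of maximal
rank $r_0$. Represent a node $x$ with letter $\sigma_j$ and children
$x_1,\dots,x_r$ by the cell $x\mapsto(x_1,\dots,x_r,x,\dots,x)$ with $r_0+j$
fields. The length of a cell thus identifies its letter. A transition
$\sigma_j(q_1,\dots,q_r)\to q$ becomes the rule
\[
q(x)\Leftarrow\exists x_1\dots x_r\,.\
x\mapsto(x_1,\dots,x_r,x,\dots,x)*q_1(x_1)*\dots*q_r(x_r).
\]
The goal of an automaton has the rules of its final states, with a constant
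$\alpha$ in place of $x$. Its models are the representations of the accepted
trees with root at $\alpha$, and they are all local. So entailment between the
two goals is inclusion between the two languages.\qed
\end{proof}

\noindent\emph{Remark.}
The locality test of \cite[Sec.~4.2]{irv} is run on a preprocessed system, which
has constants and one points-to atom per rule. The test succeeds only if each
formal parameter is either allocated by every rule of its predicate or bound by
every call to the address of the caller. Parameters of the same kind then have
equal values in every derivation. They can be merged, by identifying them in the
rules of the predicate and equating the corresponding arguments in the callers.
This leaves right arity at most $2$, so Theorem~\ref{thm:exp} applies.

\medskip
The last theorem shows that locality alone does not allow a polynomial-time
reduction.

\begin{theorem}\label{thm:2exp}
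For connected systems with $P$ local and no bound on arity, entailment is
2EXPTIME-complete. It remains hard if all models of $P$ and $Q$ are local and,
as required in \cite[Sec.~2.4]{irv}, formal parameters are equated only with
allocated variables and are never passed to two calls. Hence no polynomial-time
reduction to TA inclusion is sound and complete for these systems.
\end{theorem}

\begin{proof}
The upper bound is the saturation above with $k=w$. The last claim follows from
hardness, since such a reduction would give
$\mathrm{2EXPTIME}=\mathrm{EXPTIME}$.

For hardness, fix an alternating machine $M$ with a 2EXPTIME-complete language
that works in space $2^m$, where $m$ is polynomial in the length of the input. A
configuration is a word of length $2^m$, with the control state attached to the
scanned symbol. We may assume that every configuration is accepting, existential
or universal, and has two successors in the last two cases; the machine rejects
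by looping. The symbol at position $p$ of the $j$-th successor is a function
$\delta_j$ of the \emph{window} of symbols at $p-1,p,p+1$, padded with blanks.
The input is accepted if and only if there is a finite computation tree with
accepting leaves.

\smallskip\noindent\emph{The left-hand side.}
A \emph{block} is a path of $m$ bits, its \emph{number}, followed by a letter
that holds a window. A \emph{row} is a path of blocks such that:
\begin{itemize}
\item the first number is $0$, and the last number, but no other, is $2^m-1$;
\item consecutive windows overlap correctly, and the two outermost symbols are
blank;
\item exactly one middle symbol carries a control state.
\end{itemize}
A \emph{candidate} is a finite tree that starts with a root letter and a row
whose middle symbols spell the input, with the initial state, followed by
blanks. An accepting row is followed by $m$ letters $\#$ and a leaf. An
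existential row is followed by $\mathsf{go}_1$ or $\mathsf{go}_2$ and another
row. A universal row is followed by a binary letter whose two subtrees start
with $\mathsf{go}_1$ and $\mathsf{go}_2$, each followed by a row. A TA of
polynomial size accepts the candidates, since it only has to count up to $m$ and
along the input, and to store a constant amount of other information. Let $P$ be
its goal, as in the proof of Theorem~\ref{thm:exp}.

An \emph{error} on a branch is one of the following:
\begin{enumerate}
\item two consecutive blocks of a row whose numbers are not of the form $p,p+1$;
\item two blocks with equal numbers in consecutive rows, separated by
$\mathsf{go}_j$, such that the middle symbol of the second block is not
$\delta_j$ of the window of the first.
\end{enumerate}
Without errors of the first kind, every row is a configuration. So the
candidates without errors encode exactly the accepting computation trees.

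\smallskip\noindent\emph{The right-hand side.}
A nondeterministic word automaton of polynomial size can read a branch below the
root letter and do one of two things. It can guess and verify an error of the
first kind: a bit of the second number should differ from the same bit of the
first exactly when all lower bits of the first are $1$. Or it can select two
blocks and verify all conditions for an error of the second kind except equality
of their numbers. Mark with \emph{swap $i$} the transitions that read a $1$ as
the $i$-th bit of one of these two selected blocks. In both cases, let the
automaton finish by reading $m$ letters $\#$ and the leaf, and mark the
transitions that read the $i$-th of these letters $\#$ with \emph{test $i$}.

Each state $q$ of this automaton becomes a predicate
\[
q(x,\ z_1,\dots,z_{m+1},\ y_1,y'_1,\dots,y_m,y'_m).
\]
A transition from $q$ to $q'$ on a non-leaf letter $\sigma$, together with a
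choice of a child, becomes a rule for $q$. It allocates the cell of $\sigma$ at
$x$ and calls $q'$ on the chosen child, handing on all other parameters. On the
other child, if there is one, it calls a unary predicate that describes all
trees. There are two modifications:
\begin{itemize}
\item under swap $i$, the call exchanges $y_i$ and $y'_i$;
\item under test $i$, the last field of the cell is $y_i$ instead of $x$, and
the rule contains the equality $x=z_i$.
\end{itemize}
An accepting transition on the leaf becomes a rule with the leaf cell and the
equality $x=z_{m+1}$. The goal $Q$ allocates the root letter at $\alpha$ and
calls the initial state on its child, with existential variables $z_i$ and with
$(y_i,y'_i)=(z_i,z_{i+1})$.

These rules are connected and obey the two stated restrictions. In every
derivation, $z_1,\dots,z_{m+1}$ are the last $m+1$ cells of the chosen branch.
The parameter $y_i$ is used as a field only in the cell $z_i$, where it points
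to that cell or to its child $z_{i+1}$. Hence all models of $Q$ are local.

In the heap of a candidate, the last field of each cell points to the cell
itself. So test $i$ succeeds exactly when the $i$-th pair has been swapped an
even number of times. All tests therefore succeed for an error of the first
kind, and they succeed for two selected blocks exactly when their numbers are
equal. Thus a candidate satisfies $Q$ if and only if it has an error, and
$P\models Q$ if and only if $M$ does not accept. Since 2EXPTIME is closed under
complement, this proves hardness.\qed
\end{proof}

\section{Conclusion}

For connected systems, a single inclusion of tree automata expresses that every
derivation of the left-hand side is parallel to a derivation of the right-hand
side. This always implies the entailment, and it is equivalent to the entailment
when the left-hand side is local. The reduction can be done in polynomial time
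for bounded width or bounded right arity. Without such a bound it cannot,
because parameters can carry exponentially many configurations through a heap
whose pointers are all local.

\end{document}
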